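\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\F}{\mathbb{F}_4}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}

\title{A threshold at $2/\sqrt{3}$ for rank-approximate furthest neighbor
candidate sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A candidate-set method for furthest neighbor search, such as Curtin and
Gardner's {\tt DrusillaHash}, keeps one subset of the $n$ reference points and
scans it for every query.  In high-dimensional Euclidean space, guaranteeing a
factor $c \le \sqrt{2}$ for all queries can force such a method to keep
everything.  We determine how much can be discarded when the answer is compared
with the $k$-th furthest neighbor instead.  For fixed $c$, unrestricted
dimension and $k \le n/16$, the worst-case number of candidates is
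$\Theta(\min\{n, (n/k)\log(n/k)\})$ if $1 < c < 2/\sqrt{3}$, and $\Theta(n/k)$
if $2/\sqrt{3} < c \le \sqrt{2}$.  At $c = 2/\sqrt{3}$ the first bound holds up
to a factor $\log\log(n/k)$.  Thus, below the threshold, no data-dependent
selection rule beats random sampling by more than a constant factor in the worst
case.  Above it, a deterministic polynomial-time greedy rule removes the
logarithm.
\end{abstract}

\section{Introduction}

In {\it furthest neighbor search} we preprocess a set of reference points so
that, given a query, we can quickly find a reference point far away from it.
The task arises in diverse recommendation, clustering and outlier detection, and
in high dimensions it is usually solved approximately.

Curtin and Gardner \cite{cg} showed that a very simple strategy works well on
real data: use the reference set to choose a few candidates, and compare every
query with those candidates only.  They also gave a variant, {\tt
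GuaranteedDrusillaHash}, whose approximation factor holds for every query.  Its
drawback is storage, since it may retain the whole reference set.  For factors
up to $\sqrt{2}$ this is unavoidable, as the vertices of a simplex show.

In the simplex, however, each bad query has just one far point.  The design in
\cite{cg} was motivated by a second measure of quality, the {\it rank} of a
point in the list of distances from the query, and this suggests a more
forgiving guarantee.  We ask that, for every query, the returned point be at
least $1/c$ times as far as the $k$-th furthest reference point.  One might hope
that one candidate for every $k$ reference points is then enough, up to a
constant.  We show that in Euclidean space of unrestricted dimension this is true
exactly when $c > 2/\sqrt{3} \approx 1.155$.  We give:

\begin{itemize}
  \item Reference sets on which, for any fixed $1 < c < 2/\sqrt{3}$ and $k \le
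n/16$, every valid candidate set has size $\Omega(\min\{n, (n/k)\log(n/k)\})$.
This matches random sampling.  When $k = o(\log n)$, all but $o(n)$ of the
points must be kept.  At $c = 2/\sqrt{3}$ we obtain the same statements with
$\log$ replaced by $\log/\log\log$.

  \item {\tt VarianceSelect}, a deterministic polynomial-time algorithm whose
first $O(n/k)$ candidates are valid for any fixed $c > 2/\sqrt{3}$.  The order
in which it selects points depends on neither $k$ nor $c$.
\end{itemize}

Table \ref{tab:main} shows the resulting classification.  The lower bounds apply
to every rule for choosing a single subset of the reference points, regardless
of setup time.  They do not apply to data structures that inspect different
points for different queries.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Factor & Worst-case number of candidates & Source \\
\hline
$1 < c < 2/\sqrt{3}$ & $\Theta(\min\{n,\, t \log t\})$ &
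  Thm.~\ref{thm:lower}, Prop.~\ref{prop:sample} \\
$c = 2/\sqrt{3}$ & $\Omega(\min\{n,\, t \log t / \log\log t\})$ &
  Thm.~\ref{thm:lower} \\
 & $O(\min\{n,\, t \log t\})$ & Prop.~\ref{prop:sample} \\
$2/\sqrt{3} < c \le \sqrt{2}$ & $\Theta(t)$ &
  Thm.~\ref{thm:upper}, Prop.~\ref{prop:simplex} \\
$c > \sqrt{2}$ & $\Theta(1)$ & known \cite{as,hmv} \\
\hline
\end{tabular}
\vspace*{0.3em}
\caption{Euclidean candidate sets in unrestricted dimension, with $t = n/k \ge
16$.  Implied constants depend only on $c$.}
\label{tab:main}
\end{table}

\section{Notation and formal problem description}

Let $S$ be a set of $n$ {\it reference points} in $\mathbb{R}^d$ with the
Euclidean norm.  For a {\it query} $q \in \mathbb{R}^d$, write $d_1(q) \ge
\cdots \ge d_n(q)$ for its distances to the points of $S$.  A {\it candidate
set} is a nonempty subset $R \subseteq S$.  Given a factor $c = 1 + \epsilon >
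1$ and a rank $k$, we call $R$ {\it $(k,c)$-valid} if
\begin{equation}
d_k(q) \le c \max_{x \in R} \| q - x \| \qquad \text{for every } q \in
\mathbb{R}^d.
\label{eq:valid}
\end{equation}
The tables and the shrug point of {\tt GuaranteedDrusillaHash} together form a
candidate set, and the guarantee studied in \cite{cg} is the case $k = 1$.

Let $L(n,k,c)$ be the least integer such that every set of $n$ reference points,
in every dimension, has a $(k,c)$-valid candidate set of at most that size.
Throughout, $t = n/k$.

We allow repeated points and count them with multiplicity.  This is only a
convenience.  Our lower bounds use finitely many queries and violate
(\ref{eq:valid}) strictly, so they survive a small perturbation that makes the
points distinct.  In the upper bounds we assume that $S$ has positive diameter,
as otherwise one candidate suffices.

\section{Related work}

For $k = 1$ the important factor is $\sqrt{2}$.  Goel, Indyk and Varadarajan
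\cite{giv} reached it using the minimum enclosing ball.  For $c = \sqrt{2} +
\kappa$ with small $\kappa > 0$, there are $(1,c)$-valid sets of size
$O(\kappa^{-2}\log(1/\kappa))$ in every dimension, and they can even be
maintained in a stream; see Halld\'orsson et al.\ \cite[Corollary 6]{hmv}, who
improve on Agarwal and Sharathkumar \cite{as}.  Below $\sqrt{2}$, Pagh et al.\
\cite{pagh} showed that essentially all points may have to be stored in high
dimensions.  Sublinear query time is still possible there with query-dependent
structures \cite{indyk,pagh,hm}.

Ram et al.\ \cite{ram} studied approximation in rank for nearest neighbors.  If
the guarantee must hold for all queries and no distance error is allowed, a
valid candidate set is a $(1/t)$-net, in the sense of Haussler and Welzl
\cite{hw}, for complements of balls.  Nets can require $\Omega(t \log t)$ points
for halfspaces in $\mathbb{R}^4$ \cite{pt}.  For lines in the plane, Alon
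\cite{alon} proved the first superlinear bound, Balogh and Solymosi \cite{bs}
improved it using random subsets of a grid, and Hoshen and Samotij \cite{hs}
recently obtained $\Omega(t \log t)$.  We also take a random subset of a
point--line system, and Lemma \ref{lem:random} belongs to this line of work.
Those results do not provide a constant ratio between the distances to points on
and off a line, which is what our problem requires.

Nets with a margin have dimension-free size, with a logarithmic factor; see
Alon, Hanneke, Moran and Waknine \cite{ahmw} for halfspaces and Hamming balls.
Proposition \ref{prop:sample} is a bound of this known type, and we derive it
from a theorem of Larsen and Schalburg \cite{ls}.  Our contribution is to find
the exact amount of slack at which the logarithm disappears.

Two further sources influenced the proofs.  The first is constant-cost
randomized communication, where rank-one differences of matrices \cite{ss,ghr}
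and point--line incidences over number fields \cite{gh} give incidence
structures with a constant margin.  We use the matrix structure for $c =
2/\sqrt{3}$.  For $c < 2/\sqrt{3}$ we build a denser structure from
coordinatewise products of codes, a topic studied for instance in \cite{rand}.
The second source is the convex hull approximation of Blum, Har-Peled and
Raichel \cite[Section 3.2]{bhr}, who run a Frank--Wolfe type iteration
\cite{fw} for each data point and greedily pick a point that advances many of
them.  {\tt VarianceSelect} has that form, with a different objective.  Bounding
the furthest distance by a mean and a variance is also a known device; see
\cite{hm}.

\section{Rank and random sampling}

Two simple bounds frame the problem.  The first is the usual simplex example
with repeated vertices.

\begin{proposition}
If $c \le \sqrt{2}$ and $t \ge 2$, then $L(n,k,c) \ge \lfloor t \rfloor$.
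\label{prop:simplex}
\end{proposition}

\begin{proof}
Let $j = \lfloor t \rfloor$, and let $S$ consist of the basis vectors $e_1,
\ldots, e_j$, each taken at least $k$ times.  The query $\frac{2}{j}(e_1 +
\cdots + e_j) - e_i$ has squared distance $4 - 4/j$ from $e_i$ and $2 - 4/j$
from each other vertex.  The first number is more than twice the second, so a
valid set contains a copy of every $e_i$. \qed
\end{proof}

The second bound makes almost no use of the data.  It relies on the main theorem
of \cite{ls}, in the case where all labels are positive and the empirical margin
loss is zero.  That case reads as follows, for an absolute constant $C$.  Draw
$m$ independent points from a distribution on the unit ball, and let $m^{-1/2}
\le \gamma \le 1$.  With probability at least $1/2$, every unit vector $w$ whose
inner product with each drawn point exceeds $\gamma$ satisfies
\begin{equation}
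\Pr_x[\ip{w}{x} < 0] \le C \, \frac{\ln(e \gamma^2 m)}{\gamma^2 m}.
\label{eq:margin}
\end{equation}

\begin{proposition}
Let $1 < c \le 2$ and $t \ge 2$.  A diametral pair of $S$ together with
$O((c-1)^{-2}\, t \log t)$ independent uniform draws from $S$ is $(k,c)$-valid
with probability at least $1/2$.
\label{prop:sample}
\end{proposition}

\begin{proof}
Scale $S$ to have diameter $1$ and move one point of the pair to the origin.
Then $\psi(p) = (p, \|p\|^2, 1)/\sqrt{3}$ lies in the unit ball for every $p \in
S$.  Put $\gamma = (c^2-1)/21$, and choose $m = O(\gamma^{-2} t \log t)$ with $m
\ge \gamma^{-2}$ so that the right side of (\ref{eq:margin}) is below $1/t$.
Suppose that the images of the $m$ draws satisfy the conclusion of the quoted
theorem.

Let $r$ be the distance from a query $q$ to its furthest candidate.  Because of
the diametral pair, $r \ge \max\{1/2, \|q\|\}$.  The vector $w = \sqrt{3}\,(2q,
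-1, c^2r^2 - \|q\|^2)$ satisfies
\[
\ip{w}{\psi(p)} = c^2 r^2 - \|q - p\|^2, \qquad
\|w\| \le \sqrt{3}\,(2r + 1 + 4r^2) < 21 r^2 .
\]
So $w/\|w\|$ has inner product above $\gamma$ with the image of every draw.  By
(\ref{eq:margin}), fewer than $n/t = k$ reference points are further than $cr$
from $q$. \qed
\end{proof}

For $c \le \sqrt{2}$, uniform sampling does need $\Omega(t \log t)$ draws, since
it must collect every vertex in Proposition \ref{prop:simplex}.  The question is
whether a data-dependent choice can save this logarithm.

\section{The algorithm: {\tt VarianceSelect}}

{\tt VarianceSelect}, given in Algorithm \ref{alg:select}, lets each reference
point $p$ hold a probability distribution on the candidates chosen so far.  Only
its mean $\mu_p = \mathbb{E}\, y$ and its variance $v_p = \mathbb{E}\|y -
\mu_p\|^2$ are stored.  If every candidate is within distance $r$ of a query
$q$, then
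\begin{equation}
\| q - \mu_p \|^2 + v_p = \mathbb{E} \| q - y \|^2 \le r^2 .
\label{eq:variance}
\end{equation}
The distribution is therefore a good substitute for $p$ when its mean is close
to $p$ and its variance is large.  We combine these two aims in the {\it score}
\[
s_p = v_p - \| p - \mu_p \|^2 .
\]

Suppose $p$ moves a fraction $\theta$ of its probability to a point $x$.  The
mean becomes $\mu_p + \theta(x - \mu_p)$, and the variance becomes
$(1-\theta)v_p + \theta(1-\theta)\|x - \mu_p\|^2$.  Expanding, the score changes
by
\begin{equation}
\operatorname{gain}(p,x,\theta) = \theta\, g(p,x) - 2\theta^2 \|x - \mu_p\|^2,
\label{eq:gain}
\end{equation}
where
\[
g(p,x) = \|x - \mu_p\|^2 - v_p + 2 \ip{p - \mu_p}{x - \mu_p}.
\]
In each round, every reference point finds its best $\theta$ for each possible
$x$, and the point $x$ with the largest total gain is selected.  A point may be
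selected more than once.

\begin{algorithm}[t]
\begin{algorithmic}[1]
  \STATE {\bf Input:} reference set $S$, number of rounds $T$
  \STATE {\bf Output:} candidate set $R$ with $|R| \le T + 2$
  \medskip
  \STATE $R \gets \{a, b\}$, where $a, b$ is a diametral pair of $S$
  \STATE {\bf for all} $p \in S$ {\bf do} $\mu_p \gets (a+b)/2$; \
    $v_p \gets \|a - b\|^2/4$
  \FOR{$i = 1, \ldots, T$}
    \FORALL{$p, x \in S$}
      \STATE $\theta_{p,x} \gets \operatorname{argmax}_{\theta \in [0,1]}
        \operatorname{gain}(p,x,\theta)$
    \ENDFOR
    \STATE $x \gets \operatorname{argmax}_{x \in S} \sum_{p \in S}
      \operatorname{gain}(p,x,\theta_{p,x})$
    \STATE $R \gets R \cup \{x\}$
    \FORALL{$p \in S$}
      \STATE $v_p \gets (1-\theta_{p,x}) v_p +
        \theta_{p,x}(1-\theta_{p,x}) \|x - \mu_p\|^2$
      \STATE $\mu_p \gets \mu_p + \theta_{p,x}(x - \mu_p)$
    \ENDFOR
  \ENDFOR
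\end{algorithmic}
\caption{{\tt VarianceSelect}: greedy candidate selection.}
\label{alg:select}
\end{algorithm}

Each $\theta_{p,x}$ maximizes a quadratic on an interval.  If we compute the
Gram matrix of $S$ and maintain the numbers $\ip{\mu_p}{x}$ and $\|\mu_p\|^2$,
a round takes $O(n^2)$ arithmetic operations.  Setup thus costs $O(n^2(d + T))$
operations, and scanning $R$ costs $O(Td)$ per query.  Only inner products are
used, so the algorithm also works for points given by a positive semidefinite
kernel.

\section{Guaranteed approximation}

The algorithm never looks for a badly answered query.  The next lemma shows that
the mere existence of one makes some point worth selecting.  Its constant $3/4$
is the origin of the threshold.

\begin{lemma}
Suppose that all current candidates are within distance $r$ of $q$.  Let $H
\subseteq S$ be nonempty, and let $A$ be the average of $\|q - p\|^2$ over $p
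\in H$.  Then
\[
\frac{1}{|H|^2} \sum_{p \in H} \sum_{x \in H} g(p,x) \ge \frac{3}{4} A - r^2 .
\]
\label{lem:progress}
\end{lemma}

\begin{proof}
Translate so that $H$ has mean zero, and let $\sigma^2$ be the average of
$\|x\|^2$ over $H$.  Then $A = \sigma^2 + \|q\|^2$.  Fix $p \in H$.  Averaging
over $x$ and then applying (\ref{eq:variance}) gives
\begin{align*}
\frac{1}{|H|} \sum_{x \in H} g(p,x)
 &= \sigma^2 + 3\|\mu_p\|^2 - 2\ip{p}{\mu_p} - v_p \\
 &\ge A - r^2 + 4\|\mu_p\|^2 - 2\ip{p + q}{\mu_p} \\
 &= A - r^2 + \Big\| 2\mu_p - \frac{p+q}{2} \Big\|^2 - \frac{\|p+q\|^2}{4} .
\end{align*}
Drop the nonnegative square and average over $p$.  The average of $\|p + q\|^2$
is $\sigma^2 + \|q\|^2 = A$, and the claim follows. \qed
\end{proof}

The resulting guarantee controls the root mean square of the $k$ largest
distances, which is at least $d_k(q)$.

\begin{theorem}
After $T \ge 1$ rounds on $n$ points in Euclidean space of any dimension, the
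output $R$ of {\tt VarianceSelect} satisfies
\[
\frac{1}{k} \sum_{j=1}^{k} d_j(q)^2 \le \frac{4}{3} \left( 1 +
\sqrt{\frac{128\, n}{k\, T}} \right) \max_{x \in R} \|q - x\|^2
\]
for every query $q$ and every $1 \le k \le n$.  In particular, for $c >
2/\sqrt{3}$,
\[
L(n,k,c) \le 2 + \left\lceil \frac{128}{(3c^2/4 - 1)^2} \cdot \frac{n}{k}
\right\rceil .
\]
\label{thm:upper}
\end{theorem}

\begin{proof}
Let $D = \|a - b\|$ be the diameter of $S$.  Initially $v_p = D^2/4$ and
\[
\|p - \mu_p\|^2 = \tfrac12 \|p - a\|^2 + \tfrac12 \|p - b\|^2 - \tfrac14 D^2
\le \tfrac34 D^2,
\]
so $s_p \ge -D^2/2$.  A variance is half the expected squared distance between
two independent draws, so $s_p \le v_p \le D^2/2$ at all times.  Hence the total
gain over all rounds is at most $nD^2$.

Fix $q$ and $k$.  Let $r$ be the distance from $q$ to the furthest point of the
final set $R$.  Let $H$ consist of the $k$ reference points furthest from $q$,
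define $A$ as in Lemma \ref{lem:progress}, and put $G = 3A/4 - r^2$.  If $G \le
0$ there is nothing to prove, so assume $G > 0$.

The lemma applies with this $r$ at the start of every round.  Each $\mu_p$ lies
in the convex hull of $S$, so it is within distance $D$ of every reference
point.  Therefore $g(p,x) \le 3D^2$, the lemma gives $G \le 3D^2$, and $\theta =
G/(4D^2)$ lies in $[0,1]$.  In each round the lemma also provides an $x \in H$
with $\sum_{p \in H} g(p,x) \ge kG$.  Use the value $\theta$ for the points of
$H$ and $0$ for all others.  By (\ref{eq:gain}), the total gain of this choice
is at least
\[
k (\theta G - 2\theta^2 D^2) = \frac{k G^2}{8 D^2},
\]
and the algorithm gains at least as much.  Summing over the rounds gives
$TkG^2/(8D^2) \le nD^2$.  Finally $D \le 2r$, because $a, b \in R$.  Thus
\[
\frac34 A - r^2 \le D^2 \sqrt{\frac{8n}{kT}} \le r^2 \sqrt{\frac{128\,n}{kT}},
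\]
which is the first assertion.  The second follows by solving for $T$. \qed
\end{proof}

To return $j$ neighbors, where $k + j - 1 \le n$, we can select a $(k,c)$-valid
set $j$ times, each time from the points not yet chosen (taking them all if
fewer than $k$ remain).  For every query, the union contains $j$ points at
distance at least $d_{k+j-1}(q)/c$.  Indeed, either it contains $j$ of the $k +
j - 1$ furthest points, or at least $k$ of these are present in every run, and
then each run contributes one point.

The constant in Theorem \ref{thm:upper} is large.  For $c \le \sqrt{2}$ the
bound is below $n$ only when $k > 512$, and we make no claim about empirical
performance.

\section{Hard reference sets}

We now show that the factor $2/\sqrt{3}$ cannot be lowered.  The reference
points will be sampled from a finite geometry, and each line of that geometry
will supply a query.  Points on the line will be far from this query, and all
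other points will be closer by a factor of about $2/\sqrt{3}$.

Let $\F$ be the field with four elements, $E$ a finite vector space over $\F$,
and $Z$ a finite set of {\it sites}.  Let $\Omega$ be an $\F$-vector space of
functions $y : Z \to E$.  A {\it direction} is a function $a : Z \to E \setminus
\{0\}$.  Define
\[
\operatorname{agr}_a(y) = \Pr_{z \in Z} [\, y(z) \in \F\, a(z) \,], \qquad
V_a = \{ y \in \Omega : \operatorname{agr}_a(y) = 1 \},
\]
with $z$ uniform.  The set $V_a$ is a subspace.  We say that $\Omega$, together
with $\Delta$ chosen directions, is a {\it $(Q, \Delta, \rho)$-system} if, for
all chosen directions $a \ne a'$,
\begin{itemize}
  \item $|V_a| = Q$ and $V_a \cap V_{a'} = \{0\}$;
  \item $\operatorname{agr}_a(y) \le \rho$ for every $y \in \Omega \setminus
V_a$.
\end{itemize}
A {\it line} is a coset of one of these subspaces $V_a$.  Each element of
$\Omega$ lies on $\Delta$ lines, and no two of them share another element.

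\begin{lemma}
For every $(Q,\Delta,\rho)$-system there are unit vectors $p_y$ for $y \in
\Omega$, and unit vectors $q_\ell$ for the lines $\ell$, in a Euclidean space,
such that $\|q_\ell - p_y\|^2 = 3$ if $y \in \ell$ and $\|q_\ell - p_y\|^2 \le 2
+ \rho$ otherwise.
\label{lem:embed}
\end{lemma}

\begin{proof}
Let $u_\alpha \in \mathbb{R}^3$, for $\alpha \in \F$, be the unit vertices of a
regular tetrahedron, so that $\ip{u_\alpha}{u_\beta} = -1/3$ for $\alpha \ne
\beta$.  Our vectors have one block in $\mathbb{R}^3$ for each pair $(z,
\varphi)$, where $z \in Z$ and $\varphi : E \to \F$ is linear.  Their inner
product is the average of the inner products of the blocks.  For $y \in \Omega$
and $\ell = f + V_a$, put
\[
p_y(z,\varphi) = u_{\varphi(y(z))}, \qquad
q_\ell(z,\varphi) =
\begin{cases}
-2\, u_{\varphi(f(z))} & \text{if } \varphi(a(z)) = 0, \\
0 & \text{otherwise.}
\end{cases}
\]
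Exactly a quarter of the functionals vanish on $a(z)$, so both vectors have norm
$1$.

Fix $z$, and take $\varphi$ uniformly among the functionals that vanish on
$a(z)$.  If $y(z) - f(z) \in \F\, a(z)$, then $\varphi(y(z)) = \varphi(f(z))$,
and the two tetrahedron vertices have inner product $1$.  Otherwise
$\varphi(y(z) - f(z))$ is uniform on $\F$, and their expected inner product is
$\frac14 - \frac34 \cdot \frac13 = 0$.  Hence $\ip{q_\ell}{p_y} = -\frac12
\operatorname{agr}_a(y - f)$, and
\[
\|q_\ell - p_y\|^2 = 2 + \operatorname{agr}_a(y - f).
\]
The lemma now follows from the definition of a system. \qed
\end{proof}

The squared ratio $3/(2+\rho)$ equals $4/3$ at $\rho = 1/4$.  So we need systems
with $\rho$ close to $1/4$, long lines, and as many directions as possible.
Write
\[
\Lambda(t) =
\begin{cases}
\ln t & \text{if } c < 2/\sqrt{3}, \\
\ln t / \ln\ln t & \text{if } c = 2/\sqrt{3}.
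\end{cases}
\]

\begin{lemma}
Fix $1 < c \le 2/\sqrt{3}$.  There is a constant $\alpha_c > 0$ such that, for
every sufficiently large $t$, there are an integer $\lambda \ge \alpha_c
\Lambda(t)$ and a $(Q,\Delta,\rho)$-system with
\[
\frac{3}{2+\rho} > c^2, \qquad \Delta \ge 16^\lambda, \qquad
|\Omega| \le \sqrt{t},
\]
and with $Q/\lambda \to \infty$ as $t \to \infty$.
\label{lem:systems}
\end{lemma}

\begin{proof}
{\it The case $c = 2/\sqrt{3}$.}  Let $\lambda = \lfloor \ln t / (10 \ln\ln t)
\rfloor$, and choose $Q = 4^s$ with $\lambda^2 \le Q < 4\lambda^2$.  Take $E =
\F^{2\lambda+1}$ and $Z = \F^s \setminus \{0\}$, and let $\Omega$ consist of the
linear maps $\F^s \to E$.  For each one-dimensional subspace of $E$, choose one
constant direction that spans it.  This gives $\Delta = (4^{2\lambda+1}-1)/3 \ge
16^\lambda$ directions.

Here $V_a$ consists of the maps with image in $\F\, a$.  These subspaces have
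size $Q$ and intersect trivially.  If $y \notin V_a$, then $y^{-1}(\F\, a)$ is a
proper subspace of $\F^s$, so we may take $\rho = (Q/4 - 1)/(Q - 1) < 1/4$.
Finally, $|\Omega| = Q^{2\lambda+1} \le (2\lambda)^{4\lambda+2} \le \sqrt{t}$
for large $t$.

\medskip
\noindent {\it The case $c < 2/\sqrt{3}$.}  Fix a power of two $\gamma > 0$ so
small that $\rho = 1/4 + 5\gamma$ satisfies $3/(2+\rho) > c^2$.  Since $c > 1$,
we have $\rho < 1$.  Let $M = 16^m$ be the largest power of $16$ with $M^M \le
\sqrt{t}$, and put $h = \gamma M$.  For large $t$, the number $h$ is an integer
with $\max\{4, \sqrt{M}/4\} \le h \le M/2$.

Let $K$ be the field of order $M$, and let $K_0$ be its subfield of order
$\sqrt{M} = 4^m$.  Both contain $\F$.  We take $Z = E = K$.  For $\beta \in K$
and $\beta' \in K_0$, consider the polynomial
\[
\xi(X) = \sum_{i=0}^{2m-1} (\beta X)^{4^i} +
\sum_{i=0}^{m-1} \big(\beta' X^{1+\sqrt{M}}\big)^{4^i} .
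\]
For $z \in K$ we have $z^{1+\sqrt{M}} \in K_0$, so the two sums are traces from
$K$ and from $K_0$ to $\F$.  Thus $\xi$ takes its values on $K$ in $\F$.  Its
degree is at most $(M + \sqrt{M})/4 \le M/4 + h < M$.  The coefficients of $X$
and $X^{1+\sqrt{M}}$ are $\beta$ and $\beta'$, so we obtain $M^{3/2}$ distinct
functions $\xi$.

Let $\Omega$ be the space of functions $K \to K$ of the form $y = \sum_j \xi_j
b_j$, where each $\xi_j$ is one of these functions and each $b_j \in K[X]$ has
degree at most $h$.  Clearly $|\Omega| \le M^M \le \sqrt{t}$.  As directions we
use monic irreducible polynomials $a \in K[X]$ of degree $h$.  They have no
roots in $K$, and by the standard count there are at least $M^h/(2h) \ge
M^{h-1}$ of them.

We first bound the agreement.  The elements of $\F$ are the solutions of
$\alpha^4 = \alpha$, so $y(z) \in \F\, a(z)$ exactly when $y(z)^4 - a(z)^3 y(z)
= 0$.  Taking fourth powers is additive in $K$, and $\xi_j(z)^4 = \xi_j(z)$.
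Therefore, as functions on $K$,
\begin{equation}
y^4 - a^3 y = \sum_j \xi_j \, \big( b_j^4 - a^3 b_j \big).
\label{eq:frobenius}
\end{equation}
The right side is a polynomial of degree at most $M/4 + 5h = \rho M$.  It either
vanishes everywhere, in which case $y \in V_a$, or it has at most $\rho M$
roots, in which case $\operatorname{agr}_a(y) \le \rho$.

Next suppose that $y \in V_a \cap V_{a'}$ is nonzero, with $a \ne a'$.  It has at
most $M/4 + 2h$ zeros, by its degree.  At every other site, $a(z)^3 = y(z)^3 =
a'(z)^3$.  By unique factorization $a^3 - a'^3$ is a nonzero polynomial, so there
are at most $3h$ such sites.  This gives $M \le M/4 + 5h = \rho M$, a
contradiction.

Each $V_a$ contains the $M^{3/2}$ distinct functions $\xi a$.  Its dimension over
$\F$ is at most the number of sites, which is $M$.  By the pigeonhole principle
we can keep $\Delta = M^{h-2}$ directions whose subspaces have a common size $Q
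\ge M^{3/2}$.  These form a $(Q,\Delta,\rho)$-system.

Put $\lambda = m(h-2)$.  Then $\Delta = 16^\lambda$ and $Q/\lambda \ge
\sqrt{M}/m \to \infty$.  The maximality of $M$ gives $32\, mM \ge 16(m+1)M >
\log_{16} \sqrt{t}$.  Hence $\lambda \ge \gamma m M/2$ is at least a constant
multiple of $\ln t$. \qed
\end{proof}

The next step is to sample about $\lambda$ points per line.  Many lines remain
empty, and we use them to show that discarding any fixed fraction of the sample
empties a well-populated line.

\begin{lemma}
For every $0 < \eta < 1$ there is a $\lambda_0$ with the following property.
Consider a $(Q,\Delta,\rho)$-system and an integer $\lambda \ge \lambda_0$ with
$Q \ge \lambda_0 \lambda$ and $\Delta \ge 16^\lambda$.  Put $N = \lambda
|\Omega|/Q$.  Then there are $y_1, \ldots, y_N \in \Omega$ such that, for every
set $I$ of at least $\eta N$ indices, some line contains $y_i$ for at least
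$\eta\lambda/16$ indices $i \in I$ and for no index outside $I$.
\label{lem:random}
\end{lemma}

\begin{proof}
Let $\delta = Q/|\Omega|$ be the fraction of $\Omega$ on a line, so that $\delta
N = \lambda$ and there are $\Delta/\delta$ lines.  Put $\tau = 4(\lambda/Q +
4^{1-\lambda})$, and take $\lambda_0$ large enough that $\sqrt{\tau} \le
\eta/12$.  Given a nonempty family $U$ of lines, call an element of $\Omega$
{\it light} if it lies on fewer than $\delta |U|/8$ lines of $U$.  Call $U$ {\it
spread} if at most a $\tau$ fraction of $\Omega$ is light.  Draw $y_1, \ldots,
y_N$ independently and uniformly from $\Omega$.

\medskip
\noindent {\it Step 1: with probability at least $1/2$, the family $U_0$ of
lines containing no $y_i$ is spread.}  A given line is empty with probability
$\pi = (1-\delta)^N$.  Since $\delta \le 1/2$, we have $\pi \ge 4^{-\lambda}$
and $\Delta\pi \ge 4^\lambda$.

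Fix $y \in \Omega$, and let $X_y$ count the empty lines through $y$.  The
element $y$ is drawn with probability at most $\lambda/Q$.  Condition on its not
being drawn.  The lines through $y$, with $y$ removed, are disjoint, and each
now has measure $\delta' = (Q-1)/(|\Omega|-1) \le \delta$.  So $X_y$ has
conditional mean $\Delta(1-\delta')^N \ge \Delta\pi$.  Because $(1-2\delta')^N
\le (1-\delta')^{2N}$, its conditional variance is at most this mean.
Chebyshev's inequality gives, unconditionally,
\[
\Pr[X_y < \Delta\pi/2] \le \frac{\lambda}{Q} + \frac{4}{\Delta\pi} \le
\frac{\tau}{4}.
\]
By Markov's inequality, with probability at least $3/4$ at most a $\tau$
fraction of the elements have $X_y < \Delta\pi/2$.  Also with probability at
least $3/4$, we have $|U_0| \le 4\Delta\pi/\delta$.  When both hold, $U_0$ is
nonempty and $\Delta\pi/2 \ge \delta|U_0|/8$, so $U_0$ is spread.

\medskip
\noindent {\it Step 2: a union bound over index sets.}  It suffices to treat
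sets $I$ of size $j = \lceil \eta N \rceil$.  Fix an ordering of all spread
families in advance.  Let $U_I$ be the first one whose lines contain no $y_i$
with $i \notin I$, if there is one.  Call $I$ {\it bad} if $U_I$ exists and
$y_i$ is light for $U_I$ for at least half of the indices $i \in I$.

The family $U_I$ depends only on the draws outside $I$, which are independent of
the draws inside $I$.  So $I$ is bad with probability at most $2^j \tau^{j/2}$.
There are at most $(e/\eta)^j$ choices of $I$.  The probability that any of them
is bad is therefore at most $(2e\sqrt{\tau}/\eta)^j \le (e/6)^j < 1/2$.

\medskip
We can thus fix an outcome in which $U_0$ is spread and no $I$ is bad.  Every
$U_I$ then exists, since $U_0$ is eligible.  For more than $j/2$ indices $i \in
I$, the element $y_i$ lies on at least $\delta|U_I|/8$ lines of $U_I$.  By
averaging, one line of $U_I$ contains $y_i$ for at least $j\delta/16 \ge
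\eta\lambda/16$ indices $i \in I$. \qed
\end{proof}

The three lemmas combine to give the lower bound.

\begin{theorem}
Fix $1 < c \le 2/\sqrt{3}$.  There is a constant $\alpha'_c > 0$ such that, for
all $n$ and $k \le n/16$,
\[
L(n,k,c) \ge \alpha'_c \min\Big\{ n, \ \frac{n}{k}\, \Lambda\Big(\frac{n}{k}
\Big) \Big\}.
\]
Moreover, if $n \to \infty$ and $k = o(\Lambda(n))$, then $L(n,k,c) = (1 -
o(1))\, n$.
\label{thm:lower}
\end{theorem}

\begin{proof}
Fix $0 < \eta < 1$, and let $t = n/k$ be large in terms of $c$ and $\eta$.  Take
the system from Lemma \ref{lem:systems}, the elements $y_1, \ldots, y_N$ from
Lemma \ref{lem:random}, and their vectors from Lemma \ref{lem:embed}.  Note that
$N \le |\Omega| \le \sqrt{t}$.  Set
\[
w = \Big\lceil \frac{16k}{\eta\lambda} \Big\rceil, \qquad
B = \Big\lfloor \frac{n}{wN} \Big\rfloor .
\]
For large $t$ we have $w \le k$, so $n/w \ge t$ and $BN \ge n/w - N \ge (1 -
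t^{-1/2})\, n/w$.

Place $B$ copies of the configuration $p_{y_1}, \ldots, p_{y_N}$, each with its
queries, in mutually orthogonal subspaces.  Repeat every reference point $w$
times, and add points at the origin until there are $n$ in all.

Let $R$ be a candidate set with $|R| \le (1-\eta)BN$.  In some copy, at least
$\eta N$ indices have none of their $w$ repetitions in $R$.  Let $\ell$ be the
line that Lemma \ref{lem:random} gives for these indices, and use the query
$q_\ell$ of that copy.  At least $w\eta\lambda/16 \ge k$ reference points have
squared distance $3$ from it.  A candidate has squared distance at most $2 +
\rho$ if it is in the same copy, $2$ if it is in another copy, and $1$ if it is
at the origin.  Since $3/(2+\rho) > c^2$, the set $R$ is not valid.  Hence
\begin{equation}
L(n,k,c) > (1-\eta)\,(1 - t^{-1/2})\, \frac{n}{w}.
\label{eq:final}
\end{equation}

For the first assertion take $\eta = 1/2$.  Then $w \le \max\{1, 64k/\lambda\}$,
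and (\ref{eq:final}) gives the bound for all $t$ above a constant.  The
remaining values $t \ge 16$ follow from $L \ge 1$ by decreasing $\alpha'_c$.

If $k = o(\Lambda(n))$, then $t \to \infty$ and $\Lambda(t) \sim \Lambda(n)$.
For each fixed $\eta$ we then have $w = 1$ for large $n$, and (\ref{eq:final})
gives the second assertion. \qed
\end{proof}

For fixed $c < 2/\sqrt{3}$, dimension $O(\log n)$ is enough for these examples.
Each copy has at most $|\Omega|^2 \le n$ lines, so the proof uses at most $n^2$
queries, and the ratio $3/(2+\rho)$ exceeds $c^2$ by a fixed amount.  The
Johnson--Lindenstrauss lemma \cite{jl} maps any $m$ points into dimension
$O(\log m)$ with any prescribed constant distortion greater than $1$.  Applying
it to the reference points and the queries together preserves every violation.

As an example, take $c = 1.05$, the accuracy reached on average in the
experiments of \cite{cg}, often with fewer than ten candidates.  Suppose we ask
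for this accuracy on every query, but only relative to the thousandth furthest
neighbor.  For large $n$ there are reference sets of dimension $O(\log n)$ on
which no candidate-set method can then discard even one percent of the points.

\section{Conclusion}

We have determined, up to constant factors and for every fixed $c > 1$ other
than $2/\sqrt{3}$, how far a relaxation in rank can reduce the worst-case
storage of guaranteed candidate-set search in high-dimensional Euclidean space.
Below $2/\sqrt{3}$, one cannot improve on the better of random sampling and
keeping everything.  Between $2/\sqrt{3}$ and $\sqrt{2}$, data-dependent
selection saves a logarithmic factor, and {\tt VarianceSelect} achieves the
optimal order $n/k$.

Some questions remain.  At $c = 2/\sqrt{3}$ we have shown that $O(n/k)$
candidates do not suffice, but our bounds differ by a factor $\log\log(n/k)$.
We do not know how fast the best constant in Theorem \ref{thm:upper} must grow
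as $c$ approaches the threshold.  It would also be useful to obtain the same
guarantee with a setup time as low as that of {\tt DrusillaHash}.

\begin{thebibliography}{99}

\bibitem{cg} R.R. Curtin and A.B. Gardner.  Fast approximate furthest neighbors
with data-dependent hashing.  arXiv:1605.09784, 2016.

\bibitem{as} P.K. Agarwal and R. Sharathkumar.  Streaming algorithms for extent
problems in high dimensions.  {\it Algorithmica}, 72(1):83--98, 2015.

\bibitem{hmv} M.M. Halld\'orsson, N. Matsakis, and P. Vesel\'y.  Streaming
diameter of high-dimensional points.  arXiv:2505.16720, 2025.

\bibitem{giv} A. Goel, P. Indyk, and K.R. Varadarajan.  Reductions among high
dimensional proximity problems.  In {\it SODA}, pages 769--778, 2001.

\bibitem{pagh} R. Pagh, F. Silvestri, J. Sivertsen, and M. Skala.  Approximate
furthest neighbor with application to annulus query.  arXiv:1611.07303, 2016.

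\bibitem{indyk} P. Indyk.  Better algorithms for high-dimensional proximity
problems via asymmetric embeddings.  In {\it SODA}, pages 539--545, 2003.

\bibitem{hm} M. Hajiaghayi and M. Monemizadeh.  Finding the farthest in high
dimensions: dynamic diameter and farthest-neighbor search.  arXiv:2611.17050,
2026.

\bibitem{ram} P. Ram, D. Lee, H. Ouyang, and A.G. Gray.  Rank-approximate
nearest neighbor search: retaining meaning and speed in high dimensions.  In
{\it NIPS}, 2009.

\bibitem{hw} D. Haussler and E. Welzl.  $\epsilon$-nets and simplex range
queries.  {\it Discrete \& Computational Geometry}, 2:127--151, 1987.

\bibitem{pt} J. Pach and G. Tardos.  Tight lower bounds for the size of
epsilon-nets.  {\it Journal of the AMS}, 26:645--658, 2013.

\bibitem{alon} N. Alon.  A non-linear lower bound for planar epsilon-nets.
{\it Discrete \& Computational Geometry}, 47:235--244, 2012.

\bibitem{bs} J. Balogh and J. Solymosi.  On the number of points in general
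position in the plane.  {\it Discrete Analysis}, 2018.

\bibitem{hs} I. Hoshen and W. Samotij.  Optimal lower bounds for epsilon-nets
for lines in the plane.  arXiv:2608.11457, 2026.

\bibitem{ahmw} N. Alon, S. Hanneke, S. Moran, and T. Waknine.  Uniform
convergence at optimal rate and scale.  arXiv:2610.24336, 2026.

\bibitem{ls} K.G. Larsen and N. Schalburg.  Tight generalization bounds for
large-margin halfspaces.  arXiv:2502.13692, 2025.

\bibitem{ss} A.A. Sherstov and A.A. Storozhenko.  The communication complexity
of approximating matrix rank.  arXiv:2410.20094, 2024.

\bibitem{ghr} M. G\"o\"os, N. Harms, and A. Riazanov.  Equality is far weaker
than constant-cost communication.  arXiv:2507.11162, 2025.

\bibitem{gh} M.K. Goh and H. Hatami.  Communication complexity of point-line
incidences over the reals.  arXiv:2606.25192, 2026.

\bibitem{rand} H. Randriambololona.  Asymptotically good binary linear codes
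with asymptotically good self-intersection spans.  {\it IEEE Transactions on
Information Theory}, 59(5), 2013.

\bibitem{bhr} A. Blum, S. Har-Peled, and B. Raichel.  Sparse approximation via
generating point sets.  In {\it SODA}, 2016.  arXiv:1507.02574.

\bibitem{fw} M. Frank and P. Wolfe.  An algorithm for quadratic programming.
{\it Naval Research Logistics Quarterly}, 3:95--110, 1956.

\bibitem{jl} W.B. Johnson and J. Lindenstrauss.  Extensions of Lipschitz
mappings into a Hilbert space.  {\it Contemporary Mathematics}, 26:189--206,
1984.

\end{thebibliography}

\end{document}
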